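# A Finite-Time Shadowing Theorem for Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computed orbit of Newton's method carries rounding errors, which the iteration can magnify exponentially. We prove that it is nevertheless close to an exact orbit. Let $p$ be a complex polynomial with at least two distinct roots. If each of $T\ge2$ Newton steps is performed with chordal error at most $\varepsilon$, then all the computed iterates lie within $T^{C\log T}\varepsilon^{\beta}$ of the exact iterates of some complex seed, where $C,\beta>0$ depend only on $p$. Thus $O(\log^2T+\log(1/\delta))$ bits give accuracy $\delta$, with no assumption on the seed or on hyperbolicity. The theorem holds for every rational map of degree at least two with an attracting fixed point. If, in addition, the Julia set contains at most one critical point, the factor $T^{C\log T}$ improves to $T^C$. This covers Newton's method for cubics and all quadratic maps $z^2+a$. The proof also shows that, when the Julia set contains exactly one critical point, the derivative along the orbit of its critical value cannot decay faster than polynomially.

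**Keywords:** Newton's Method, Shadowing, Backward Stability, Julia Set.

## 1 Introduction

Much of what is known about the global behavior of Newton's method was first seen on a computer. For a complex polynomial $p$, one iterates the rational map

$$N_p(z)=z-\frac{p(z)}{p'(z)}$$

and colors each seed according to the root that its orbit approaches. The basins of the roots share a common boundary, the Julia set, on which the iteration is chaotic. Kalantari [11] reviews these phenomena and the undecidability of convergence in the real-number model [1], and constructs a modified iteration that converges globally.

A computer, however, does not produce orbits of $N_p$. It produces a sequence in which $y_{j+1}$ is only close to $N_p(y_j)$. Is this sequence close to any exact orbit? In particular, if it approaches a root, does some nearby seed really converge to that root? The Lipschitz estimate answers both questions when the number of bits is proportional to the number $T$ of steps. It says nothing about the usual situation, in which $T$ is far larger than the word length.

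For hyperbolic systems such questions are answered by the shadowing lemma of Anosov and Bowen, see [2]. Newton maps need not be hyperbolic: they can have indifferent cycles and recurrent critical points. For nonhyperbolic maps, Hammel, Yorke and Grebogi [9, 10] verified shadowing of particular long orbits by computer. They conjectured that, for typical chaotic maps such as the logistic and Hénon maps, an error $\varepsilon$ per step permits shadowing within about $\sqrt\varepsilon$ for about $1/\sqrt\varepsilon$ steps. Tikhomirov [19] showed that, for diffeomorphisms, uniform estimates with better exponents force structural stability.

For a rational map, the relevant quantity is the diameter of a component of the $T$-th preimage of a disc of radius $r$ centered on the Julia set. These diameters decay exponentially precisely for the topological Collet–Eckmann maps [17]. Levin [12] studied conditions under which they remain small. For arbitrary rational maps, the best bound known to us is that of Denker, Przytycki and Urbański [5], which has the form $C^Tr^\alpha$. In a related direction, Levin, Przytycki and Shen [13] proved that for $z^d+a$ without a finite attracting cycle, the derivative along the orbit of the critical value decays at most subexponentially.

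In this article we replace the exponential factor $C^T$ by $T^{C\log T}$ for every rational map of degree at least two with an attracting fixed point. We replace it by $T^C$ when, moreover, the Julia set contains at most one critical point. Shadowing follows with the same factors. For every quadratic map we obtain a statement of the form conjectured in [9, 10], although with unspecified exponents and with complex shadowing orbits. For a critical point in the Julia set, we also improve the subexponential bound of [13] to a polynomial one.

The proofs count scales. Shrinking a disc should shrink its preimages. We show that this can fail only if a critical orbit makes a suitable return, and that returns at different scales need increasingly long times. Only $O(\log T)$ of them fit into $T$ steps. Several ingredients are standard. Distortion estimates for maps of bounded degree go back to [4, 14]. The use of the absence of attracting cycles to restrict returns appears in [5, 13], and restarting a backward orbit at a return is close to the backward contraction of [18]. To our knowledge the counting arguments are new.

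Section 2 states the main theorems. Section 3 treats quadratic maps and cubic equations and gives two examples that limit possible improvements. Section 4 proves the estimate for preimages, and Section 5 deduces the shadowing theorems. Section 6 contains the derivative bound and further consequences.

## 2 Rounded Orbits and Their Shadows

Throughout, $f$ is a rational map of degree $d\ge2$ **with an attracting fixed point**, and $J$ is its Julia set. Examples are all polynomials of degree at least two, and $N_p$ whenever $p$ has at least two distinct roots. We use the chordal distance

$$\chi(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}}\le1$$

on the Riemann sphere. We write $B(x,r)$ for an open chordal disc and $D(x,r)$ for an open Euclidean disc. Logarithms are to base 2. The letter $C$ denotes positive constants that depend only on $f$ and may change from line to line.

**Definition 1.** An *$\varepsilon$-orbit of length $T$* is a sequence $y_0,\dots,y_T$ with $\chi(y_{j+1},f(y_j))\le\varepsilon$ for $0\le j<T$. It is *$\delta$-shadowed* if there is a point $z$ with $\chi(f^j(z),y_j)\le\delta$ for $0\le j\le T$.

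**Definition 2.** A *pullback of order $n$* of a disc $U$ is a connected component of $f^{-n}(U)$.

For an integer $T\ge2$, counting critical points without multiplicity, set

$$\omega(T)=\begin{cases}T,&\text{if $J$ contains at most one critical point of $f$,}\\ T^{\log T},&\text{otherwise.}\end{cases}$$

**Theorem 1. (Pullback Theorem)** There are $C>0$ and $\alpha\in(0,1]$, depending only on $f$, such that for all $x\in J$, $r>0$ and $T\ge2$, every pullback of $B(x,r)$ of order at most $T$ has chordal diameter at most $\omega(T)^Cr^\alpha$.

**Theorem 2. (Shadowing Theorem)** There are $C,\beta>0$, depending only on $f$, such that every $\varepsilon$-orbit of length $T\ge2$ is $\omega(T)^C\varepsilon^\beta$-shadowed.

**Theorem 3. (Backward Stability of Newton's Method)** Let $p$ have at least two distinct roots, and let $f=N_p$. There are $C>0$ and $a\in(0,1/2]$, depending only on $p$, with the following property. Let $T\ge2$ and $0<\delta\le a$, and let $y_0,\dots,y_T$ be a $2^{-b}$-orbit, where

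$$b\ge C\big(\log\omega(T)+\log(1/\delta)\big).\tag{1}$$

(i) The sequence is $\delta$-shadowed by an exact Newton orbit.

(ii) If $\chi(y_T,\theta)\le a$ for a root $\theta$, then the exact orbit of some seed within $\delta$ of $y_0$ converges to $\theta$.

(iii) If $\chi(y_0,J)\ge\delta$, then the seed in (i) and (ii) can be taken to be $y_0$ itself.

**Remark 1.** In homogeneous coordinates, $f$ is a pair of forms with no common zero. For fixed $f$, a step with chordal error $2^{-b}$ can therefore be computed with $b+O(1)$ bits. Thus (1) is a bound on the working precision. It is always $O(\log^2T+\log(1/\delta))$.

## 3 Quadratic Maps and Cubic Equations

**Theorem 4.** Let $f$ be a quadratic polynomial, or the Newton map of a cubic with at least two distinct roots. There is $\beta'>0$, depending on $f$, such that every $\varepsilon$-orbit of length $T$ with $2\le T\le\varepsilon^{-\beta'}$ is $\varepsilon^{\beta'}$-shadowed.

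**Proof.** A quadratic polynomial has one finite critical point. If a cubic has $k\in\{2,3\}$ distinct roots, its Newton map has degree $k$ and at most $2k-2$ critical points. Each of the $k$ basins contains one, so at most one lies in $J$. Hence $\omega(T)=T$ in both cases. Take $\beta'=\beta/(C+1)$ in Theorem 2. $\square$

**Example 1.** Complex seeds and an exponent $\beta<1$ are both necessary. Let $f(z)=z^2-2$, so that $J=[-2,2]$. Put $y_0=0$ and $y_1=-2-\varepsilon$, and iterate exactly until $y_T\in[3,7]$. Then $T=O(\log(1/\varepsilon))$. No real seed near $0$ shadows this sequence, because its orbit remains in $[-2,2]$.

The Green function $G$ of $J$ doubles under $f$. It satisfies $G(-2-\varepsilon)\asymp\sqrt\varepsilon$ and $G(z)\le C|z+2|^{1/2}$. A seed $z$ that shadows the sequence within a small fixed distance must therefore have $G(f(z))\ge\sqrt\varepsilon/C$. Hence $|z|\ge\sqrt\varepsilon/C$.

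**Example 2.** The precision must in general grow at least like $\log T$. Let $p(z)=5z^5-18z^3+45z$. The map $g=-N_p$ is odd, and

$$g(z)=z-\frac{45z(z^2-1)^2}{p'(z)},\qquad g(1+u)=1+u-\tfrac{45}{4}u^2+O(u^3).$$

So $\{1,-1\}$ is a parabolic cycle of $N_p$. The only critical points that are not roots are $\pm\sqrt{27/25}$. The cycle attracts one of them, and by symmetry both. Thus $\omega(T)=T$.

Fix a small $h>0$, and put $u_0=1+h$ and $u_{j+1}=g(u_j)-\varepsilon$. Near $1$, each step decreases $u_j$ by at least $\varepsilon+(u_j-1)^2$. The sequence therefore passes $1-h$ within $T=O(\varepsilon^{-1/2})$ steps. Exact $g$-orbits starting near $u_0$ remain in an attracting petal in $\{\operatorname{Re}z>1\}$. Hence the $\varepsilon$-orbit $y_j=(-1)^ju_j$ of $N_p$ is not $\delta$-shadowed, for some $\delta>0$ independent of $\varepsilon$. For this polynomial and small fixed $\delta$, the required precision is $\Theta(\log T)$ bits.

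## 4 Proof of the Pullback Theorem

We use the Koebe growth, distortion and one-quarter theorems [16], and the basic theory of Julia sets [15].

A Möbius conjugacy changes chordal distances by a bounded factor, so we may place the attracting fixed point at $\infty$. Choose $H\ge1$ so that $\Omega=\{|z|>H\}\cup\{\infty\}$ is mapped into itself and its closure misses $J$. Choose $r_0\le1$ so that the discs $D(x,r_0)$, $x\in J$, miss $\Omega$. Their pullbacks then lie in $\{|z|\le H\}$. It suffices to prove Theorem 1 with Euclidean distances and $r\le r_0$.

Fix $T\ge2$. Constant factors can be absorbed into $T^C$. Let $n_0$ be the number of distinct critical points of $f$, and put $\Delta=d^{n_0}$. If $c$ is a finite critical point of local degree $\nu$ with finite value, then

$$|f(z)-f(c)|\asymp|z-c|^\nu\quad\text{near }c.\tag{2}$$

Montel's theorem gives the following principle:

$$\text{if a disc }U\text{ meets }J\text{ and }t\ge1,\text{ then }f^t(U)\not\subset U.\tag{3}$$

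A *return time* of a set $U$ is an integer $t\ge1$ with $f^t(U)\cap U\ne\emptyset$.

A *chain* is a sequence $x_0,\dots,x_n\in J$ with $n\le T$ and $f(x_{j+1})=x_j$. Given a chain, let $W_j(r)$ be the pullback of $D(x_0,r)$ of order $j$ that contains $x_j$. Every pullback of order at most $T$ arises in this way, and $f^i(W_j(r))=W_{j-i}(r)$. We say that the radius $r$ *hits* a critical point $c$ at time $j\ge1$ if $c\in W_j(r)$.

Put $\kappa=1/(8n_0T)$ and $\rho^+=(1+\kappa)\rho$. Call $\rho$ *clear* if the annulus $\rho\le|z-x_0|\le\rho^+$ contains none of the points $f^j(c)$, where $c$ is critical and $1\le j\le T$. For each $s>0$, one of the radii $(1+\kappa)^{2i}s$, $0\le i\le n_0T$, is clear, and it satisfies $s\le\rho<\rho^+<2s$. The iterates up to order $T$ are unbranched over a clear annulus. Hence $W_j(\rho)$ and $W_j(\rho^+)$ contain the same critical points.

We first prove three auxiliary lemmas.

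**Lemma 1. (Distortion with a Thin Margin)** There is $\Lambda=T^C$ with the following property. Suppose $\rho^+\le r_0$, the domain $W_j(\rho^+)$ is simply connected, and $f^j$ has degree at most $\Delta$ on it. Write $W=W_j(\rho)$.

(a) For every $y\in W$, we have $D(y,\operatorname{diam}W/\Lambda)\subset W_j(\rho^+)$.

(b) If $E\subset W$ is connected and $\mu=\operatorname{diam}E/\operatorname{diam}W$, then

$$\Lambda^{-1}\mu^\Delta\le\frac{\operatorname{diam}f^j(E)}{\rho}\le\Lambda\mu.$$

**Proof.** Let $h$ map the unit disc conformally onto $W_j(\rho^+)$, with $h(0)=y\in W$. Then $\Phi=(f^j\circ h-x_0)/\rho^+$ is a Blaschke product of degree at most $\Delta$, and so is

$$\Phi_0=\frac{\Phi-\Phi(0)}{1-\overline{\Phi(0)}\,\Phi}.$$

On $G=h^{-1}(W)$ we have $|\Phi|\le1/(1+\kappa)$, and hence $|\Phi_0|\le1-T^{-C}$. At each point of $G$, some factor of $\Phi_0$ therefore has modulus at most $1-T^{-C}$. So $G$ is covered by $\Delta$ hyperbolic discs of radius $C\log T$. Being connected and containing $0$, it lies in $\{|u|\le1-T^{-C}\}$.

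On this disc $\Phi$ is $T^C$-Lipschitz, and by the Koebe theorems $h/h'(0)$ is $T^C$-bi-Lipschitz. Since $\operatorname{diam}\Phi(G)\ge1$, we have $\operatorname{diam}G\ge T^{-C}$. Thus $\operatorname{diam}W$ and $|h'(0)|$ agree up to a factor $T^C$. The one-quarter theorem gives (a), and the Lipschitz bounds give the upper bound in (b).

For the lower bound take $y\in E$, and let $e=\operatorname{diam}h^{-1}(E)\ge T^{-C}\mu$. The connected set $h^{-1}(E)$ has a point $u$ at distance at least $e/(4\Delta)$ from every zero of $\Phi_0$. There $|\Phi_0(u)|\ge(e/(8\Delta))^\Delta$. Finally, $|\Phi(u)-\Phi(0)|\ge\kappa|\Phi_0(u)|/2$. $\square$

Let $c$ be a critical point and $A\ge1$. We call $(\eta,q)$ an *$A$-loop at $c$* if there are bounded simply connected domains $V_1,\dots,V_q$ with

$$f(D(c,\eta))\subset V_1,\qquad f(V_j)\subset V_{j+1}\quad(1\le j<q),\qquad V_q\subset D(c,A\eta).$$

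**Lemma 2. (Returns Near a Critical Point)** Let $c$ be critical, and suppose $U=D(c,s)$ meets $J$.

(a) Let $t$ be a return time of $U$ and let $\eta\ge600s$. If $f^t$ maps $D(c,\eta)$ into a bounded simply connected domain $V$, then $V\supset D(c,\eta^2/(600s))$.

(b) If $(\eta,q)$ is an $A$-loop at $c$ and $s\le\eta/(1200A)$, then every return time of $U$ exceeds $q$.

**Proof.** (a) Put $g=f^t$ and $m(\rho)=\max_{|z-c|\le\rho}|g(z)-g(c)|$. The image of $D(c,3s)$ meets $U$ and, by (3), leaves $D(c,3s)$. Hence $m(3s)\ge s$, and

$$|g(c)-c|\le s+m(s)\le2m(3s).$$

Since $g'(c)=0$, the Schwarz lemma gives $m(\eta/2)\ge(\eta/(6s))^2m(3s)$. Factoring $g$ through a Riemann map of $V$ and applying the Koebe theorems gives $V\supset D(g(c),m(\eta/2)/8)$. Therefore $V$ contains the disc about $c$ of radius

$$\Big(\frac{\eta^2}{288s^2}-2\Big)m(3s)\ge\frac{\eta^2}{600s}.$$

(b) If $t\le q$ is a return time, then $V_t\supset D(c,2A\eta)$ by (a). So $f^{q-t}$ maps $D(c,2A\eta)$ into $D(c,A\eta)$. This is impossible for $t=q$, and it contradicts (3) for $t<q$. $\square$

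For a chain, let $R_\ell$ be the supremum of the radii $r\le r_0$ that hit no critical point at times $1,\dots,\ell$. Thus $R_0=r_0$. Let $\phi_\ell:D(x_0,R_\ell)\to W_\ell(R_\ell)$ be the conformal inverse of $f^\ell$. The one-quarter theorem gives

$$|\phi_\ell'(x_0)|R_\ell\le4H.\tag{4}$$

**Lemma 3. (Radius of Univalence)** If $x_1,\dots,x_n$ are at distance at least $\sigma\in(0,1]$ from every critical point, then $R_n\ge T^{-C}\sigma^{dn_0}$.

**Proof.** Translate so that $x_0=0$, and put $K=200$. Call $\ell$ a *drop* if $R_\ell<R_{\ell-1}$. At a drop there is a critical point $c\in\partial W_\ell(R_\ell)$, since otherwise $\phi_\ell$ would continue to a larger disc. Choose one and call it the *type* of the drop. The point $\xi=f^\ell(c)$ satisfies

$$|\xi|=R_\ell,\qquad\phi_j(\xi)=f^{\ell-j}(c)\quad(0\le j<\ell).\tag{5}$$

*Step 1: the drops occupy $O(\log T)$ scales.* Let $\ell_1<\dots<\ell_m$ be drops of one type $c$ whose radii $\rho_k=R_{\ell_k}$ satisfy $\rho_{k+1}\le\rho_k/K$. We claim that

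$$m\le2+4\log T.\tag{6}$$

Write $\xi_k=f^{\ell_k}(c)$ and $t_k=\ell_{k+1}-\ell_k$. An index $k$ with $2\le k<m$ is *short* if $t_k\le\ell_{k-1}$. Every other index in this range has $\ell_{k+1}>2\ell_{k-1}$, so there are at most $2\log T$ of those.

For a short index, $\psi_k=\phi_{t_k}$ is univalent on $D(0,K\rho_k)$, and $\psi_k(\xi_{k+1})=\xi_k$ by (5). If $|\psi_k'(\xi_{k+1})|\ge12$, the image of $U=D(\xi_{k+1},\rho_k)$ would contain $D(\xi_k,3\rho_k)\supset U$. Then $f^{t_k}(U)\subset U$, contrary to (3). By the distortion theorem, $|\psi_k'|<24$ on $D(0,2\rho_k)$. Hence

$$\psi_k\big(\overline{D(0,\rho_{k+1})}\big)\subset D(\xi_k,\rho_k/4).\tag{7}$$

Moreover, for $i\le\ell_{k-1}$,

$$\phi_{i+t_k}=\phi_i\circ\psi_k\quad\text{on }D(0,\rho_{k+1}).\tag{8}$$

Indeed, both sides are inverse branches of $f^{i+t_k}$ near the closure of this disc, and they agree at $\xi_{k+1}$ by (5).

Let $I=\{k_1<\dots<k_s\}$ be a nonempty set of short indices of the same parity, and put $t(I)=\sum_{k\in I}t_k<T$. The terms preceding $t_k$ in this sum add up to at most $\ell_{k-1}$. Repeated use of (7) and (8) gives

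$$x_{t(I)}=\psi_{k_1}\circ\dots\circ\psi_{k_s}(0)\in D(\xi_{k_1},\rho_{k_1}/4).$$

These discs are disjoint for different $k_1$, so $t(I)$ determines $\min I$. Disjoint sets therefore have different sums. Cancelling common terms shows that any two distinct sets have different sums. So there are at most $\log T$ short indices of each parity, and (6) follows.

Choose such sequences greedily for each type. Then the radii at all drops are covered by at most $C\log T$ intervals of the form $(\rho/K,\rho]$. Call a drop *large* if $R_{\ell-1}/R_\ell\ge K$. Each interval contains the radius of at most one large drop, so there are at most $C\log T$ large drops. For the other drops, the disjoint intervals $(R_\ell,R_{\ell-1})$ are covered by the intervals $(\rho/K,K\rho)$. The product of their ratios $R_{\ell-1}/R_\ell$ is thus at most $T^C$.

*Step 2: the large drops telescope.* For a large drop $\ell$ of type $c$, put $v=f(c)$ and

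$$S_\ell=|\phi_{\ell-1}'(0)|R_{\ell-1},\qquad s_\ell=|\phi_{\ell-1}'(0)|R_\ell.$$

By (5) and the Koebe theorems,

$$x_{\ell-1}\in D(v,S_\ell/8)\subset W_{\ell-1}(R_{\ell-1}),\qquad W_{\ell-1}(R_\ell)\subset D(v,4s_\ell).\tag{9}$$

If $\ell'>\ell$ is the next large drop of type $c$, then $f^{\ell'-\ell}$ maps $D(v,S_{\ell'}/8)$ into $D(v,4s_\ell)$. By (3), $S_{\ell'}\le32s_\ell$. Also $S_\ell\le4H$ by (4). If $\ell(c)$ is the last large drop of type $c$, it follows that

$$\prod_{\ell\text{ large, of type }c}\frac{R_{\ell-1}}{R_\ell}=\prod\frac{S_\ell}{s_\ell}\le\frac{T^C}{s_{\ell(c)}}.\tag{10}$$

The domain $W_\ell(R_\ell)$ contains $x_\ell$ and has $c$ on its boundary. Thus (2) and (9) give $s_\ell\ge\sigma^d/C$. Multiplying the ratios over all drops proves the lemma. $\square$

### 4.1 Proof of Theorem 1 in the General Case

Let $w(r)$ be the supremum of the diameters of the pullbacks of order $0,\dots,T$ of the discs $D(x,r)$, $x\in J$. We prove that $w(r)\le T^{C\log T}r^\alpha$.

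*Step 1: geometry of a hit.* Fix a chain and a clear radius $\rho$ with $\rho^+\le r_0$. Let $\lambda(\rho)$ be the first time at which $\rho$ either hits two distinct critical points, or hits a critical point that it has hit before. Put $\lambda(\rho)=\infty$ if there is no such time. For $j<\lambda(\rho)$, the Riemann–Hurwitz formula shows that $W_j(\rho^+)$ is simply connected, and $f^j$ has degree at most $\Delta$ on it. So Lemma 1 applies at these times.

Suppose $\rho$ hits $c$ at a time $\ell\le\lambda(\rho)$. Let $\nu$ be the local degree at $c$, and define the *scale* of the hit to be

$$\eta=(\operatorname{diam}W_{\ell-1}(\rho))^{1/\nu}.$$

Put $\gamma=d\Delta$. After increasing the exponent in $\Lambda=T^C$, we have

$$D(c,\eta/\Lambda)\subset W_\ell(\rho^+),\qquad W_\ell(\rho)\subset D(c,\Lambda\eta),\tag{11}$$

and, for $0<s\le\eta/\Lambda$ and $1\le i\le\ell$,

$$\operatorname{diam}f^i(D(c,s))\ge\Lambda^{-1}(s/\eta)^\gamma\operatorname{diam}W_{\ell-i}(\rho).\tag{12}$$

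Indeed, (11) follows from (2) and Lemma 1(a) at the point $f(c)$. For (12), the set $f(D(c,s))$ contains a disc of radius $s^\nu/C$ about $f(c)$. It therefore contains a connected subset $E$ of $W_{\ell-1}(\rho)$ of relative diameter at least $(s/\eta)^\nu/C$. Apply the lower bound of Lemma 1(b) to $E$, and the upper bound to $f^{i-1}(E)$.

All scales are at most $2H$. We also take $\Lambda\ge\max(T,600)$, and so large that any two finite critical points are more than $2H/\Lambda$ apart. Define $M$ and $L$ by

$$(2\Lambda/M)^{1/\Delta}=\Lambda^{-5\gamma-3},\qquad L=2(2M)^{n_0+1}.\tag{13}$$

Then $T\le L\le T^C$. Call a radius $r=r_0L^{-m}$, $m\ge1$, *stalled* if $w(Lr)<Tw(r)$. We will show that at most $C\log T$ radii are stalled.

*Step 2: a stalled radius produces two hits.* Let $r$ be stalled. Choose a chain of least length $n$ with $\operatorname{diam}W_n(r)>w(r)/2$. If $W_j(r)\subset D(x_j,r)$ for some $j\ge1$, the chain beginning at $x_j$ would be a shorter choice. Consequently

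$$\operatorname{diam}W_j(r)\ge r\qquad(0\le j\le n).\tag{14}$$

For each $i=1,\dots,n_0+1$, choose a clear radius with $(2M)^ir\le\rho<\rho^+<2(2M)^ir$. Each of them has $\lambda(\rho)\le n$. Otherwise Lemma 1(b), with $E=W_n(r)$, would give

$$\operatorname{diam}W_n(r)\le(\Lambda/M)^{1/\Delta}w(Lr)\le w(Lr)/(2T),$$

contrary to the choice of $r$ and of the chain.

Two of these radii, $\rho_1<\rho_2$, hit the same critical point $c$ at the times $\lambda(\rho_1)$ and $\lambda(\rho_2)$, respectively. They satisfy $M\rho_1^+\le\rho_2$ and $\rho_2^+\le Lr$. Put $\lambda=\lambda(\rho_1)$, and let $\eta_1$ be the scale of that hit. Let $\ell$ be the *first* time at which $\rho_2$ hits $c$, and let $\eta_2$ be the scale of that hit.

*Step 3: $\lambda\ge2\ell$.* Suppose $\lambda<2\ell$. Consider any time $j\le\lambda$ at which $\rho_1$ hits $c$, and let $\eta$ be the scale of this hit. Then $t=j-\ell$ satisfies $0\le t<\ell$.

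The point $f^\ell(c)$ lies in both $W_t(\rho_2)$ and $D(x_0,\rho_2)$. Hence $\operatorname{diam}W_t(\rho_2)\le3\Lambda\rho_2$. This is clear for $t=0$. For $t\ge1$, a larger diameter would give $W_t(\rho_2^+)\supset D(x_0,\rho_2^+)$ by Lemma 1(a), contradicting (3). Lemma 1(b) and (13) now give

$$\operatorname{diam}W_t(\rho_1^+)\le3\Lambda^{-5\gamma-2}\rho_2.$$

Take $s=\min(\eta,\eta_2)/\Lambda$. By (11), $f^\ell(D(c,s))\subset W_t(\rho_1^+)$. By (12), this image has diameter at least $2\Lambda^{-1}(s/\eta_2)^\gamma\rho_2$. Comparing the two estimates gives $s\le\Lambda^{-5}\eta_2$, and so $\eta\le\Lambda^{-4}\eta_2$. Therefore

$$W_j(\rho_1)\subset U:=D(c,\eta_2/\Lambda^3)$$

for every such $j$.

The disc $U$ contains no critical point other than $c$. By the definition of $\lambda$, the radius $\rho_1$ must then hit $c$ at some time $j<\lambda$. Both $x_j$ and $x_\lambda$ belong to $U\cap J$. So $q=\lambda-j$ is a return time of $U$, and $q<\ell$.

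Now $f^q$ maps $D(c,\eta_2/\Lambda)$ into the simply connected domain $W_{\ell-q}(\rho_2^+)$. By Lemma 2(a), this domain contains $c$. Since $\rho_2$ is clear, it hits $c$ at time $\ell-q$. This contradicts the choice of $\ell$.

*Step 4: the two hits form a loop.* Put $q=\lambda-\ell\ge1$. By (11),

$$f^q(D(c,\eta_1/\Lambda))\subset W_\ell(\rho_1^+)\subset D(c,\Lambda\eta_2).$$

The last disc meets $J$, so (3) gives $\eta_1\le\Lambda^2\eta_2$.

Conversely, $\eta_2\le4L\Lambda^2\eta_1$. To see this we may assume $\Lambda\eta_1<\eta_2/\Lambda$. The map $f^\ell$ sends $D(c,\eta_2/\Lambda)$ into $D(x_0,Lr)$, and $W_\lambda(r)\subset D(c,\Lambda\eta_1)$. The Schwarz lemma and (14) give

$$r\le\operatorname{diam}W_q(r)\le4Lr\Lambda^2\eta_1/\eta_2.$$

Set $\eta=\min(\eta_1,\eta_2)/\Lambda$ and $A=(4L\Lambda^4)^\gamma$. We have attached to the stalled radius $r$ data $(c,\eta,\ell,q,\lambda)$, with $\lambda\le T$, that satisfy:

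(P1) $(\eta,q)$ is an $A$-loop at $c$, the disc $D(c,A\eta)$ meets $J$, and $\lambda/2\le q<\lambda$.

(P2) $1\le\ell\le\lambda/2$ and $\operatorname{diam}f^\ell(D(c,\eta))\le Ar$.

(P3) $\operatorname{diam}f^i(D(c,s))\ge A^{-1}(s/\eta)^\gamma r$ for $0<s\le\eta$ and $1\le i\le\lambda$.

In (P1) the domains are $V_j=W_{\lambda-j}(\rho_1^+)$. Property (P2) follows from (11). Property (P3) is (12) for the hit at time $\lambda$, combined with (14).

*Step 5: counting.* Consider all stalled radii whose data have a given critical point $c$ and a given dyadic range $2^k\le\lambda<2^{k+1}$.

Suppose five of them have loops $(\eta^{(i)},q_i)$ with $\eta^{(i+1)}\le\eta^{(i)}/(1200A^2)$. By Lemma 2(b), every return time of $D(c,A\eta^{(i+1)})$ exceeds $q_i$. This disc contains $c$ and $f^{q_j}(c)$ for all $j>i$. Hence

$$q_{i+1}>q_i,\qquad q_{i+2}-q_{i+1}>q_i.$$

This gives $q_5>5q_1$, whereas all the $q_i$ lie in $[2^{k-1},2^{k+1})$. So the values of $\eta$ are covered by four intervals, each with ratio of endpoints $1200A^2$.

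Let $r,r'$ be two of these radii whose values $\eta,\eta'$ lie in the same interval. We have $\ell'\le\lambda'/2<2^k\le\lambda$. With $s=\min(\eta,\eta')$, property (P2) for $r'$ and property (P3) for $r$ give

$$Ar'\ge\operatorname{diam}f^{\ell'}(D(c,s))\ge A^{-1}(1200A^2)^{-\gamma}r.$$

Thus $r/r'\le L^C$, and each pair $(c,k)$ accounts for a bounded number of stalled radii. There are at most $C\log T$ in all.

Since $w$ is nondecreasing and $w(r_0)\le2H$, we conclude that

$$w(r_0L^{-m})\le2H\,T^{-m+C\log T}.$$

Choose $\alpha\in(0,1]$, depending only on $f$, with $L\le T^{1/\alpha}$. Then $w(r)\le T^{C\log T}r^\alpha$ for all $r\le r_0$. $\square$

### 4.2 Proof of Theorem 1 with at Most One Critical Point in $J$

By (4) and the growth theorem,

$$\operatorname{diam}W_j(r)\le Cr/R_j\qquad(r\le r_0).\tag{15}$$

For $r>R_j/2$ this is just the boundedness of pullbacks. If $J$ contains no critical point, Lemma 3 with a fixed $\sigma$ and (15) finish the proof. Suppose then that $c$ is the only critical point in $J$, with local degree $\nu$.

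*Step 1: discs centered at $c$.* By Sullivan's theorem and the classification of periodic Fatou components [15], the other critical orbits can accumulate on $J$ only at parabolic cycles. They therefore avoid a disc $D(c,r_1)$, with $r_1\le r_0$ small. Pullbacks of this disc contain no critical point other than $c$.

Let $u(r)$ be the largest diameter of a pullback of $D(c,r)$ of order at most $T$. Put $K=200$. In this subsection, call $r=r_1K^{-m}$, $m\ge2$, *stalled* if $u(Kr)<2u(r)$.

For a stalled $r$, choose a shortest chain with $x_0=c$ and $\operatorname{diam}W_n(r)=u(r)$. By minimality, $W_j(r)\not\subset D(c,r)$ for $1\le j\le n$. The radius $Kr$ must hit $c$, since otherwise the Koebe theorems would give $u(Kr)\ge2u(r)$.

For $i\ge1$, let $\tau_i\le n$ be the first time at which $\rho_i=(1+1/i)Kr$ hits $c$. These times are nondecreasing. Let $i$ be the least index with $\tau_i=\tau_{i+1}$, and put $\tau=\tau_i$. Then

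$$0<\tau_1<\dots<\tau_i=\tau,\qquad f^{\tau_j}(c)\in D(c,2Kr)\quad(1\le j\le i).\tag{16}$$

The domain $W_\tau(\rho_{i+1})$ contains $c$ and leaves $D(c,r)$. By (2), its image contains $f(c)$ and has diameter at least $r^\nu/C$. The branch $\phi_{\tau-1}$ is univalent on $D(c,\rho_i)$, and $1-\rho_{i+1}/\rho_i=(i+1)^{-2}$. The Koebe theorems give

$$W_{\tau-1}(\rho_i)\supset D\big(f(c),(2i)^{-C}r^\nu\big).$$

So $W_\tau(\rho_i)\supset D(c,\eta)$ with $\eta=(2i)^{-C}r$. The domains $W_{\tau-j}(\rho_i)$ make $(\eta,\tau)$ a $(2Kr/\eta)$-loop. By Lemma 2(b), there is a constant $C_1$ such that

$$\text{every return time of }D\big(c,(2i)^{-C_1}r\big)\text{ exceeds }\tau.\tag{17}$$

Let $r^{(1)}$ be the largest stalled radius. Given $r^{(k)}$, with data $i_k$ and $\tau^{(k)}$, let $r^{(k+1)}$ be the largest stalled radius, if any, for which

$$2Kr^{(k+1)}\le(2i_k)^{-C_1}r^{(k)}.$$

From (16) and (17),

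$$\tau^{(1)}\ge i_1,\qquad\tau^{(k+1)}>i_{k+1}\tau^{(k)},\qquad\tau^{(k+2)}-\tau^{(k+1)}>\tau^{(k)}.$$

All these times are at most $T$. So the sequence has at most $C\log T$ terms, and $\prod_ki_k\le T$. The number of stalled radii is therefore at most $\sum_kC\log(2i_k)\le C\log T$. It follows that

$$u(r)\le T^Cr^{1/\log K}\qquad(r\le r_1).\tag{18}$$

*Step 2: arbitrary centers.* Consider any chain. We may assume $r\le T^{-C_2}$ for a large constant $C_2$, since otherwise the desired estimate is trivial. Put $\sigma=r^{1/(2dn_0)}$, which is then smaller than the distance from $J$ to the other critical points. Let $\ell\ge1$ be the first index with $|x_\ell-c|<\sigma$, or let $\ell=n+1$ if there is none.

Lemma 3 and (15) give $\operatorname{diam}W_j(r)\le T^Cr^{1/2}$ for $j<\ell$. If $\ell\le n$, then $W_{\ell-1}(r)\subset D(f(c),T^C\sigma)$. By (2),

$$W_\ell(r)\subset D(c,T^C\sigma^{1/d}).$$

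The later sets $W_j(r)$ lie in pullbacks of this disc. By (18), their diameters are at most $T^Cr^\alpha$, where $\alpha=1/(2d^2n_0\log K)$. This completes the proof of Theorem 1. $\square$

## 5 Proof of the Shadowing Theorems

In this section all distances are chordal. Let $\Gamma\ge1$ be a Lipschitz constant of $f$. On a disc that misses $J$, the iterates omit $J$, and in particular three points chosen in it once and for all. The theorems of Montel and Marty, applied after rescaling, give

$$\chi(z,J)\ge\varrho\quad\Longrightarrow\quad\text{every }f^i\text{ is }(C/\varrho)\text{-Lipschitz on }B(z,\varrho/2).\tag{19}$$

### 5.1 Proof of Theorem 2

Write $\omega=\omega(T)$, and let $C_0,\alpha$ be the constants of Theorem 1. We prove the theorem with $\beta=\alpha^2/3$. We may assume $\varepsilon\le\omega^{-C_3}$ for a large constant $C_3$, since otherwise the assertion is trivial. Put

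$$\varrho=\varepsilon^{1/3},\qquad s=2\omega^{C_0}\varrho^\alpha.$$

Let $m$ be the first index with $\chi(y_m,J)\ge s$, or let $m=T$ if there is none. We construct an exact orbit that passes through $y_m$ at time $m$.

*Before time $m$.* Begin with the one-point orbit $y_0$. Suppose that $j<m$ and that we have an exact orbit $z_0,\dots,z_j$ ending at $y_j$. Append the point $z_{j+1}=f(y_j)$. Both this point and $y_{j+1}$ lie in a disc $U=B(x,(\Gamma+2)s)$ with $x\in J$.

The pullback of $U$ of order $j+1$ that contains $z_0$ is mapped onto $U$. Choose in it a preimage of $y_{j+1}$, and replace the orbit by the orbit of this preimage. At each time, the old and new points lie in the same pullback of $U$. By Theorem 1, no point has moved by more than $\omega^{C_0}((\Gamma+2)s)^\alpha$.

After $m$ such corrections we have an exact orbit with $z_m=y_m$ and

$$\chi(z_j,y_j)\le T\omega^{C_0}((\Gamma+2)s)^\alpha\le\omega^C\varepsilon^{\alpha^2/3}\qquad(0\le j\le m).$$

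*After time $m$.* Suppose $m<T$, and put $z_j=f^{j-m}(y_m)$ for $m\le j\le T$. Then $\chi(z_j,J)\ge\varrho$. Otherwise $y_m$ would lie in a pullback of a disc of radius $\varrho$ centered on $J$. That pullback meets $J$ and has diameter at most $s/2$, contrary to the choice of $m$.

We show by induction that $\chi(z_j,y_j)\le E:=CT\varepsilon/\varrho$, where $C$ is the constant in (19). Our assumption on $\varepsilon$ ensures $\Gamma E+\varepsilon<\varrho/2$. If the estimate holds for $m\le i<j$, then $f(y_i)$ and $y_{i+1}$ belong to $B(z_{i+1},\varrho/2)$ for these $i$. Hence (19) gives

$$\chi(z_j,y_j)\le\sum_{i=m}^{j-1}\chi\big(f^{j-i-1}(f(y_i)),f^{j-i-1}(y_{i+1})\big)\le E.$$

Since $E=CT\varepsilon^{2/3}$, the theorem follows. $\square$

### 5.2 Proof of Theorem 3

The degree of $N_p$ is the number of distinct roots of $p$, and each root is an attracting fixed point. So Theorem 2 applies. Choose $a\le1/2$ so that $B(\theta,3a)$ lies in the basin of $\theta$ for every root $\theta$.

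Let $C_4\ge1$ be the constant in (19). If the constant in (1) is large enough, Theorem 2 gives a seed $z$ whose orbit shadows the sequence within $\delta^2/(2C_4)$. This proves (i). Under the hypothesis of (ii), any orbit that $\delta$-shadows the sequence lies in $B(\theta,3a)$ at time $T$, and so converges to $\theta$. Under the hypothesis of (iii), estimate (19) shows that the orbits of $z$ and $y_0$ remain within $\delta/2$ of each other. So the orbit of $y_0$ also $\delta$-shadows the sequence. $\square$

## 6 Further Consequences

### 6.1 The Derivative Along a Critical Orbit

**Theorem 5. (Polynomial Lower Bound)** Let $f$ have an attracting fixed point at $\infty$, and suppose $c$ is the only critical point in $J$. Then

$$|(f^n)'(f(c))|\ge n^{-C}\qquad(n\ge2).$$

In particular, this holds for $f(z)=z^d+a$ whenever $0\in J$.

**Proof.** Put $v=f(c)$ and $T=n$, and consider the chain $x_j=f^{n-j}(v)$. It contains no critical point, because a critical point in $J$ is not periodic. Write $b_n=|\phi_n'(x_0)|=1/|(f^n)'(v)|$. We follow the proof of Lemma 3.

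The other critical points are at a fixed positive distance from $J$. Their large drops, together with all drops that are not large, thus contribute a factor at most $T^C$ to $r_0/R_n$.

Suppose there is a large drop of type $c$, and let $\ell$ be the last one. The domain $W_n(R_n)$ contains $D(v,b_nR_n/4)$. By (9), $f^{n-\ell+1}$ maps it into $D(v,4s_\ell)$. So $s_\ell\ge b_nR_n/16$ by (3), and (10) gives

$$\frac{r_0}{R_n}\le\frac{T^C}{b_nR_n}.$$

If there is no such drop, the same inequality follows from (4). Hence $b_n\le n^C$. $\square$

### 6.2 Pictures of Basins

Fix $p$, and draw its Newton basins with pixel size $\delta$ and iteration limit $T$. By Theorem 3, words of length $O(\log^2T+\log(1/\delta))$ guarantee that each assigned color is the true color of a point within one pixel. Moreover, if a seed is at least $\delta$ from $J$, its computed iterates stay within $\delta$ of its exact iterates.

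Efficient algorithms with rigorous error control are known for the Julia sets of particular classes of maps, including parabolic maps [3], the Feigenbaum map [6] and Collet–Eckmann maps [7]. Our estimate needs no such information about the dynamics, but it controls only the precision. It gives no bound on the number of iterations that a complete picture requires. In general the complexity of a Julia set can be arbitrarily high [8].

### 6.3 Failure in Two Variables

There is no analogue of Theorem 2 for polynomial maps of $\mathbb C^2$, even for bounded $\varepsilon$-orbits. Consider

$$F(x,y)=\big(x^2,(2-\tfrac32x)y\big).$$

Take $T=3m$ and $x_j=\exp(-2^{j-2m})$. Put $y_j=0$ for $j<2m$ and $y_{2m}=2^{-m}$, and iterate exactly from then on. This is a $2^{-m}$-orbit in the unit bidisc, and $y_T$ is bounded below independently of $m$.

Along an exact orbit within distance $0.01$, the factor $|2-\frac32x|$ is at most $0.55$ at all but boundedly many of the first $2m$ steps. It is at most $2.1$ at every step. The final second coordinate of such an orbit is therefore $O((0.55^2\cdot2.1)^m)$, which tends to zero. So $T/3$ bits do not give shadowing within a small fixed distance.

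## Concluding Remarks

For a fixed polynomial with at least two distinct roots, Newton's method is backward stable with respect to the seed at a precision polylogarithmic in the number of steps. This includes orbits in the chaotic part of the dynamics. The same conclusion holds for any rational root-finding iteration of degree at least two that has an attracting root. It does not cover iterations that use complex conjugation, such as the one in [11].

We have not determined whether $\log^2T$ can be replaced by $\log T$ when several critical points lie in the Julia set. Example 2 shows that nothing smaller is possible in general. The extra logarithm arises because each of the $O(\log T)$ stalled radii in Section 4.1 costs a power of $T$. Our constants also depend on the map, and we have not tried to optimize the exponents. In particular, the square-root conjecture of [9, 10], which concerns real orbits of typical maps, is not settled here.
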